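# The Price of Local Coordination in Max-Min SINR Downlink Transmission—Limits and Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how much max-min weighted signal-to-interference-plus-noise ratio (SINR) is lost when each cell acts only on information from within distance $R$. We study the worst-case logarithmic loss of deterministic linear schemes, under per-cell weighted-sum power constraints and prescribed bounds on intercell interference. For multiple-input-single-output (MISO) coordinated beamforming on any layout, the optimal loss equals a Dirichlet energy of the layout, up to a factor of four in $R$ and factors depending only on the total interference bound. Blending the beamformers of overlapping clusters attains this bound. On large square grids, the loss has order $R^{-1}\log(1+s/R)$ under nearest-neighbor interference of strength $s$. It has order $R^{-\min\{2,\alpha-2\}}$ under path-loss exponent $\alpha>2$, with an extra logarithm at $\alpha=4$. On the nearest-neighbor grid, the loss is exponentially small for power control, has order $R^{-2}$ for joint processing with bounded received power, and does not vanish when receive beamformers are also optimized.**

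***Index Terms*—Beamforming, coordinated multipoint, local algorithms, max-min fairness.**

## I. Introduction

Coordinated multipoint (CoMP) transmission controls interference by letting base stations choose their signals together [2]. In a large network, backhaul and latency confine this cooperation to a neighborhood of each cell, and signals from outside the neighborhood limit the gains [3]. A basic design question is how large the neighborhood must be.

This paper answers that question, in the worst case, for the max-min weighted SINR problem. The difficulty goes beyond interference from distant transmitters. Even when only adjacent cells interfere, a bottleneck can dictate the correct beamformers many cells away.

With global information, the MISO problem is solved by conic programming and uplink-downlink duality [4], [5]. Cai, Quek, Tan, and Low [1] treated multiple weighted-sum power constraints and gave a geometrically convergent power control algorithm, which uses a network-wide normalization at every step. They suggested restricting this exchange to nearby base stations. They left open the loss caused by such restrictions, for both power control and beamforming.

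Related work includes distributed max-min beamforming [6], precoding with limited coordination clusters [7], and duality under information constraints for fading channels [8]. Aggarwal, Avestimehr, and Sabharwal [9] characterized the normalized sum capacity of several network classes with views of a few hops. Shin, Anitescu, and Zavala [10] proved exponential decay of sensitivity in graph-structured programs under regularity conditions, which we do not assume. Closest to our question, Floréen, Kaski, Musto, and Suomela [11] averaged local solutions to approximate max-min *linear* programs on grids within $1+O(1/R)$. They also proved that general graphs admit no local approximation scheme; see [12] for packing and covering programs. We know of no earlier matching bounds in $R$ for max-min SINR.

Our first contribution characterizes the loss of MISO coordinated beamforming on **every** layout (Theorem 3). The constants do not depend on the numbers of cells, users, antennas, or power constraints. The converse covers all deterministic local schemes, whatever their computation or message size.

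Our second contribution finds the order of the loss for four forms of coordination. On a large square grid with nearest-neighbor interference-to-noise ratio at most $s$, the results are as follows.

| Form of coordination | Optimal loss at radius $R$ |
|---|---|
| Power control, $s$ fixed | $e^{-\Theta(R)}$ |
| MISO coordinated beamforming | $\Theta(R^{-1}\log(1+s/R))$ |
| Joint processing, fixed bound on received power | $\Theta(R^{-2})$ |
| Transmit and receive beamforming | $\Theta(\log(1+s))$ |

The gap between the first two rows reflects a structural difference. Power control decouples into single-constrained subproblems. The corresponding MISO statement, [1, Theorem 4], is false, as Section V shows.

Averaging local solutions is an idea from [11], [12], and our lower bounds use the indistinguishability method of distributed computing [11]–[13]. Squared weights with a squared-gradient error are modeled on the IMS localization formula [14]. Slowly varying unit vectors of this kind also appear in the theory of Yu's property A [15]. The new ingredients are a localization inequality for SINR constraints and a converse that extracts good weights from any good scheme.

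Section II defines the model. Section III treats power control, and Section IV treats beamforming. Section V gives two examples, and Section VI concludes. Proofs are in the Appendix.

Our notation is as follows.

- Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $x_+=\max\{x,0\}$.
- $\langle\mathbf u,\mathbf v\rangle=\mathrm{Re}(\mathbf u^\dagger\mathbf v)$, and $\mathbf e_i$ is a standard basis vector.
- $f\asymp g$ means that $f/g$ lies between two positive constants.

## II. System Model

The cells form a finite metric space $(V,d)$ with closed balls $B(j,R)$. Cell $j$ serves a finite, possibly empty, set $\mathcal I_j$ of streams. Stream $l$ has beamformer $\mathbf x_l$, power $p_l=\|\mathbf x_l\|^2$, and priority $\beta_l>0$. Absorbing the fixed receive beamformers and noise levels into the channels gives

$$\mathsf{SINR}_l=\frac{|\mathbf h_{ll}^\dagger\mathbf x_l|^2}{1+\sum_{i\ne l}|\mathbf h_{li}^\dagger\mathbf x_i|^2},\qquad \tau=\min_l\frac{\mathsf{SINR}_l}{\beta_l}.\tag{1}$$

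As in [1], streams may have separate transmit antennas, so the channels $\mathbf h_{li}$ are arbitrary, with $\mathbf h_{ll}\neq\mathbf 0$. Each cell has finitely many constraints $\sum_{l\in\mathcal I_j}w_lp_l\le\bar P$, with $w_l\ge0$ and $\bar P>0$, which together bound its powers. Let $\tau_*$ be the maximum of $\tau$.

A *layout* consists of $(V,d)$ and numbers $s_{jk}\ge0$ for $j\ne k$. An instance is *admissible* if all feasible beamformers satisfy

$$\sum_{i\in\mathcal I_k}|\mathbf h_{li}^\dagger\mathbf x_i|^2\le s_{jk},\qquad l\in\mathcal I_j,\ k\ne j.\tag{2}$$

Direct gains and intracell interference are unrestricted. The total interference bound is $I=\max_j\sum_{k\ne j}s_{jk}$, assumed positive.

An *$R$-local scheme* is a deterministic rule by which each cell $j$ chooses feasible beamformers. The cell may use the layout, the priorities and constraints in $B(j,R)$, and the channels among the streams of that ball. The *price of local coordination* is

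$$\Delta(R)=\inf_{R\text{-local schemes}}\ \sup_{\text{admissible instances}}\ \log\frac{\tau_*}{\tau}.\tag{3}$$

If every cell solves its own problem in isolation, intercell interference reduces each SINR by a factor of at most $1+I$. Therefore

$$\Delta(R)\le\log(1+I).\tag{4}$$

Our lower bounds compare instances that differ only in their priorities. They remain valid if all channels and power constraints are known everywhere.

The *grid* is $V=\{1,\dots,N\}^2$ with the maximum-norm distance. **For all grid results, $R$ is an integer with $1\le R\le N/16$.** The *nearest-neighbor grid* has $s_{jk}=s>0$ when $d(j,k)=1$, and $s_{jk}=0$ otherwise, so that $I=8s$.

## III. Local Power Control Optimization

We first fix the beam directions, which amounts to taking scalar $\mathbf x_l$. Denote the resulting price by $\Delta_{\mathsf{PC}}$, and let $r=\lfloor R/2\rfloor$.

**Algorithm 1: Local max-min power control**

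1) For each $c\in V$, solve the max-min problem for the streams in $B(c,r)$, with two changes. Raise the noise in cell $j$ to $1+\sum_{k\notin B(c,r)}s_{jk}$, and multiply the budgets of all cells except $c$ by $1+I$. Call the solution $\mathbf p^c$.

2) For $l\in\mathcal I_j$, set $p_l=\min_{c\in B(j,r)}p_l^c$.

Here and below, all cells break ties by the same rule.

*Theorem 1:* On any layout with $s_{jk}=0$ for $d(j,k)>1$, Algorithm 1 is $R$-local and gives

$$\Delta_{\mathsf{PC}}(R)\le\log\left(1+I\Big(\frac I{1+I}\Big)^{\lfloor R/2\rfloor}\right).$$

On the nearest-neighbor grid, $\Delta_{\mathsf{PC}}(R)\ge\frac1{1+s}\big(\frac s{1+s}\big)^{2R+2}$.

*Proof:* See Appendix B. □

Each subproblem enforces the true constraints of only one cell, so Algorithm 1 is a local form of the decoupling in [1, Corollary 1]. Beamformers have no componentwise minimum and require a different method.

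## IV. Local Beamforming and Power Control Optimization

### A. Blending Algorithm

A *window of width $R$* assigns to each cell $j$ a nonnegative unit vector $\boldsymbol\phi_j=(\phi_{jc})_c$ in a common finite-dimensional space, such that $\boldsymbol\phi_j\perp\boldsymbol\phi_k$ whenever $d(j,k)>R$. Each coordinate defines a cluster $\mathcal C_c=\{j:\phi_{jc}>0\}$ of diameter at most $R$. Define

$$\mathcal E_j=\sum_{k\ne j}s_{jk}\|\boldsymbol\phi_j-\boldsymbol\phi_k\|^2,\qquad\lambda(R)=\inf_{\text{windows of width }R}\ \max_j\mathcal E_j.\tag{5}$$

The Dirichlet energy $\lambda(R)$ depends only on the layout.

**Algorithm 2: Max-min beamforming by cluster blending**

1) For each $c$, solve the max-min problem of $\mathcal C_c$ with all other cells silent. Call the value $\tau_c$ and the solution $(\mathbf x_l^c)$. Rotate phases so that $\mathbf h_{ll}^\dagger\mathbf x_l^c\ge0$.

2) For $l\in\mathcal I_j$, transmit with $\mathbf x_l=\sum_c\phi_{jc}^2\mathbf x_l^c$.

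Step 1 is a bisection over second-order cone programs [4].

*Theorem 2:* For any window of width $R$, Algorithm 2 is an $R$-local scheme. On an admissible instance, every $l\in\mathcal I_j$ obtains

$$\frac{\mathsf{SINR}_l}{\beta_l}\ge(1-7\mathcal E_j)_+^2\min_{c:\,j\in\mathcal C_c}\tau_c\ge(1-7\mathcal E_j)_+^2\,\tau_*.$$

*Proof:* See Appendix C. □

The loss is quadratic in the variation of the window. Unequal weights in neighboring cells do cause a first-order error, proportional to the disagreement between cluster solutions. However, averaging solutions that disagree also creates an SINR margin, which absorbs that error. The first inequality also shows that a remote bottleneck does not lower a user's guarantee.

### B. Converse for Every Layout

Our main result is that the energy limits every scheme.

*Theorem 3:* For every layout and every $R\ge0$,

$$\frac{\lambda(4R)}{150(1+I)}\le\Delta(R)\le\max\{20,\,14\log(1+I)\}\,\lambda(R).\tag{6}$$

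*Proof:* See Appendix D. □

Consider a family of layouts with bounded $I$. By (6), every accuracy is attainable with a radius independent of network size if and only if $\lambda(R)\to0$ uniformly over the family. The instances used in the converse have many streams, antennas, and constraints per cell.

### C. Planar Networks

Suppose that the cells have positions $\mathbf z_j\in\mathbb R^2$ and $d$ is the maximum-norm distance. Let $f(t)=\cos(\pi t/R)$ for $|t|<R/2$, and $f(t)=0$ otherwise. The *cosine window* is

$$\phi_{jc}=f(z_{j1}-c_1R/2)\,f(z_{j2}-c_2R/2),\qquad c\in\mathbb Z^2.$$

Each cell belongs to at most four clusters. In either coordinate, the vector of weights moves on the unit sphere at speed $\pi/R$. Inner products multiply across the two coordinates, so

$$\|\boldsymbol\phi_j-\boldsymbol\phi_k\|^2\le\min\{2,\ 2\pi^2d(j,k)^2/R^2\}.\tag{7}$$

*Corollary 1:* On the grid with $s_{jk}=s\,d(j,k)^{-\alpha}$ and $\alpha>2$,

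$$\Delta(R)\asymp\begin{cases}R^{2-\alpha},&2<\alpha<4,\\R^{-2}\log(1+R),&\alpha=4,\\R^{-2},&\alpha>4,\end{cases}$$

with constants depending only on $s$ and $\alpha$.

*Proof:* See Appendix E. □

The exponent $\alpha=3.76$ used in [1] thus gives order $R^{-1.76}$. For nearest-neighbor interference, we also determine the dependence on $s$.

*Theorem 4:* On the nearest-neighbor grid, for all $s>0$ and with absolute constants,

$$\Delta(R)\asymp\frac1R\log\Big(1+\frac sR\Big).$$

For $s\ge1$, the lower bound needs only one user, two antennas, and one sum-power constraint per cell.

*Proof:* See Appendix F. □

In $R$ rounds of messages between neighbors, information travels distance $R$. Hence, for fixed $s$ and large enough $N$, $\Theta(\epsilon^{-1/2})$ rounds of unrestricted messages are necessary and sufficient for loss $\epsilon$. In particular, no such beamforming algorithm has a geometric convergence bound that is uniform over admissible instances and network sizes.

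### D. Joint Processing

Now let every cell $k$ of the grid transmit a vector $\mathbf x_{kl}$ for every stream $l$, under weighted-sum constraints on the powers $\|\mathbf x_{kl}\|^2$. User $m\in\mathcal I_j$ receives stream $l$ with amplitude $\sum_k\mathbf h_{mk}^\dagger\mathbf x_{kl}$. Its channels are not all zero, and $\mathbf h_{mk}=\mathbf 0$ for $d(j,k)>1$. In place of (2), assume that all feasible transmissions satisfy

$$\sum_l|\mathbf h_{mk}^\dagger\mathbf x_{kl}|^2\le s\quad\text{for all }m,k.\tag{8}$$

This bound includes the user's own cell and desired signal. An $R$-local scheme must also set $\mathbf x_{kl}=\mathbf 0$ for streams outside $B(k,R)$. The benchmark $\tau_*$ allows unlimited sharing of both data and channel information. Denote the price by $\Delta_{\mathsf{JP}}$.

*Theorem 5:* In this model, $\Delta_{\mathsf{JP}}(R)\asymp R^{-2}$ for $R\ge3$, with constants depending only on $s$.

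*Proof:* See Appendix G. □

### E. Joint Transmit and Receive Beamforming

Finally, return to the model of Section II, but give each user several antennas and its best linear receiver. Require (2) for every unit-norm receiver, and denote the price by $\Delta_{\mathsf{MIMO}}$.

*Theorem 6:* On the nearest-neighbor grid,

$$\tfrac14\log(1+s)\le\Delta_{\mathsf{MIMO}}(R)\le\log(1+8s).$$

The lower bound needs only one $2\times2$ link per cell.

*Proof:* See Appendix H. □

In this setting, a radius as large as $N/16$ improves the worst-case loss by at most a constant factor over no coordination.

## V. Examples

### A. Failure of MISO Decoupling

Theorem 4 of [1] asserts that the MISO optimum equals the smallest optimum of its single-constrained subproblems. Take two streams with unit priorities, $\mathbf h_{11}=\mathbf h_{22}=(1,1)^\top$, and $\mathbf h_{12}=\mathbf h_{21}=(1,0)^\top$. Impose

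$$p_1+p_2/30\le1,\qquad p_1/30+p_2\le1.$$

Under the first constraint alone, $\mathbf x_1=\sqrt{0.45}\,(1,1)^\top$ and $\mathbf x_2=\sqrt3\,(0,1)^\top$ give SINRs $1.8$ and $3/1.45$. By symmetry, both subproblems have value at least $1.8$.

Under both constraints, $\|\mathbf x_l\|\le1$, so the Cauchy–Schwarz inequality gives

$$|x_{l1}+x_{l2}|^2\le\tfrac32(2|x_{l1}|^2+|x_{l2}|^2)\le\tfrac32(1+|x_{l1}|^2).$$

The product of the two SINRs is then at most $9/4$, and $\tau_*\le1.5$. The argument in [1, Appendix F] fails because it intersects sets of values that are attained by different beamformers.

### B. Expander Networks

Take a family of 3-regular expanders, with hop distance and a fixed $s_{jk}=s$ on edges. If $3\cdot2^{4R}\le|V|/2$, at least half of all pairs of vectors in a window of width $4R$ are orthogonal. The spectral gap bounds the mean squared difference across edges from below by a constant times the mean over all pairs. Thus $\lambda(4R)$ is bounded away from zero.

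By Theorem 3, a sufficiently small beamforming loss requires $R=\Omega(\log|V|)$. By Theorem 1, power control on the same networks needs only a constant radius.

## VI. Conclusion

We characterized the worst-case price of local MISO coordination by a Dirichlet energy and attained it by blending cluster solutions. On nearest-neighbor grids, the price decays exponentially for power control and quadratically for MISO beamforming and joint processing. It does not decay when receivers are also optimized.

The numerical constants have not been optimized. The average loss under random fading, and the dependence on $s$ in Theorem 5, remain open.

## Appendix

### A. Two Lemmas

For vectors $\mathbf v,\mathbf v'$, let $A=(1+\|\mathbf v\|^2)^{1/2}$ and define $A'$ likewise. Expansion and Cauchy–Schwarz give $(AA')^2-(1+\langle\mathbf v,\mathbf v'\rangle)^2\ge\|\mathbf v-\mathbf v'\|^2$. Hence

$$AA'-1-\langle\mathbf v,\mathbf v'\rangle\ge\frac{\|\mathbf v-\mathbf v'\|^2}{2AA'}.\tag{9}$$

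*Lemma 1 (Blending):* Let $\boldsymbol\phi$ and finitely many $\boldsymbol\psi_k$ be nonnegative unit vectors, with

$$\psi_{kc}=\kappa_{kc}\phi_c+\delta_{kc},\qquad e^{-\mu}\le\kappa_{kc}\le e^\mu.$$

Let $\mathbf v_k^c$ be vectors with $\|\mathbf v_k^c\|^2\le\sigma_k$, and put $\mathbf v_k=\sum_c\psi_{kc}^2\mathbf v_k^c$. Define

$$A_c^2=1+\sum_k\|\mathbf v_k^c\|^2,\quad A^2=1+\sum_k\|\mathbf v_k\|^2,\quad\bar A=\sum_c\phi_c^2A_c,\quad E=\sum_{k,c}\sigma_k\delta_{kc}^2.$$

Then $\bar A\ge(e^{-4\mu}-7E)A$.

*Proof:* Discard indices with $\sigma_k=0$. Put

$$g_{kc}=\langle\mathbf v_k,\mathbf v_k^c-\mathbf v_k\rangle,\qquad D_c=AA_c-A^2-\sum_kg_{kc}.$$

Since $\sum_c\psi_{kc}^2g_{kc}=0$ for each $k$,

$$A^2-A\bar A=\sum_{k,c}(\psi_{kc}^2-\phi_c^2)g_{kc}-\sum_c\phi_c^2D_c.\tag{10}$$

Let $t_c^2=\sum_k\|\mathbf v_k^c-\mathbf v_k\|^2$. By (9) and $A_c\le A+t_c$, we have $D_c\ge t_c^2/(2A(A+t_c))$. Also, $\|\mathbf v_k\|^2\le\sigma_k$ and $\|\mathbf v_k^c-\mathbf v_k\|^2\le4\sigma_k$. Therefore

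$$\sum_k\frac{g_{kc}^2}{\sigma_k}\le\min\{t_c^2,4A^2\}\le6A^2D_c,\tag{11}$$

where the last step follows by treating $t_c\le2A$ and $t_c\ge2A$ separately.

Now write $\psi_{kc}^2-\phi_c^2=(\kappa_{kc}^2-1)\phi_c^2+2\kappa_{kc}\phi_c\delta_{kc}+\delta_{kc}^2$ in (10). For the first term,

$$(\kappa_{kc}^2-1)g_{kc}\le(e^{2\mu}-1)\|\mathbf v_k\|\|\mathbf v_k^c\|+(1-e^{-2\mu})\|\mathbf v_k\|^2.$$

Its total contribution is thus at most $(e^{2\mu}-1)A\bar A+(1-e^{-2\mu})A^2$. For the second term, Cauchy–Schwarz and (11) give

$$2\phi_c\sum_k\kappa_{kc}\delta_{kc}g_{kc}\le\phi_c^2D_c+6e^{2\mu}A^2\sum_k\sigma_k\delta_{kc}^2.$$

The third contributes at most $E\le e^{2\mu}A^2E$, because $g_{kc}\le\sigma_k$. The terms $\phi_c^2D_c$ cancel, leaving $e^{-2\mu}A^2\le e^{2\mu}A\bar A+7e^{2\mu}A^2E$. □

A *chain* is an instance on consecutive cells $0,\dots,n$ of a grid row, where $n=2R+2$. Each of these cells has one user, and the SINR of user $t$ depends only on the transmissions of cells $t-1$ and $t$.

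*Lemma 2 (Splicing):* Suppose that, in an admissible chain, users $0,\dots,n-1$ can simultaneously reach weighted SINR 1, and so can users $1,\dots,n$. In each of our four models, the price is then at least $\log(1/\tau_*)$, where $\tau_*$ is the optimum of the whole chain.

*Proof:* Let a scheme guarantee a fraction $\gamma$ of the optimum, and let $\eta>0$. Form one instance by lowering $\beta_n$ and another by lowering $\beta_0$. If the lowered priorities are small enough, both optima exceed $1-\eta$, because an arbitrarily small feasible perturbation gives the omitted user positive SINR.

Cell $R+1$ sees neither change, so it acts identically in both instances. Use the first output on cells $t\le R+1$ and the second on cells $t\ge R+1$. Every user of the original chain then has weighted SINR at least $\gamma(1-\eta)$. Hence $\gamma\le\tau_*$. □

### B. Proof of Theorem 1

*Upper bound.* Cell $j$ uses only data in $B(j,2r)$. Its powers are feasible because $p_l\le p_l^j$ for $l\in\mathcal I_j$.

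Fix $l$, and let $c$ attain its minimum in step 2. Interferers inside $B(c,r)$ have $p_i\le p_i^c$, and those outside obey (2). The weighted SINR of $l$ is therefore at least the value of subproblem $c$.

To bound that value, put $\theta=I/(1+I)$ and $g_t=1+I\theta^{r-t}$, so that $I(g_{t+1}-g_t)=g_t-1$. Take globally optimal powers and multiply those of each cell $j\in B(c,r)$ by $g_t$, where $t=\lceil d(c,j)\rceil$.

Consider a user of cell $j$ whose original intracell and intercell interference powers are $X$ and $Y\le I$. If $t<r$, its new SINR denominator is at most

$$1+g_tX+g_{t+1}Y\le g_t(1+X+Y).$$

If $t=r$, the denominator is at most $1+I+g_r(X+Y)=g_r(1+X+Y)$. Thus no SINR decreases. Dividing all powers by $g_0$ makes them feasible for the subproblem, whose value is therefore at least $\tau_*/g_0$.

*Lower bound.* Now put $\theta=s/(1+s)$. Take a chain with $p_t\le1$ and cross gains $s$. Choose priorities so that the weighted SINRs are

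$$p_0,\qquad\frac{p_t}{1-\theta+\theta p_{t-1}}\ \ (0<t<n),\qquad\frac{(1-\theta^n)p_n}{1-\theta+\theta p_{n-1}}.$$

Full power satisfies users $0,\dots,n-1$. The choice $p_t=1-\theta^t$ for $t<n$, with $p_n=1$, satisfies users $1,\dots,n$.

Suppose all users reach $1-\epsilon$, where $0\le\epsilon<1$. Then $1-p_0\le\epsilon$ and $1-p_t\le\epsilon+\theta(1-p_{t-1})$ for $0<t<n$. Hence $1-p_{n-1}\le\epsilon(1+s)$. The last user requires $\theta^n\le\epsilon+\theta(1-p_{n-1})\le\epsilon(1+s)$. Thus $\tau_*\le1-\theta^n/(1+s)$, and Lemma 2 applies. □

### C. Proof of Theorem 2

Every cluster containing $j$ lies in $B(j,R)$. The feasible set of each cell is convex in its beamformers, so the output is feasible. Restricting a global optimum to a cluster shows that $\tau_c\ge\tau_*$.

Fix $l\in\mathcal I_j$. Apply Lemma 1 with

$$\boldsymbol\phi=\boldsymbol\phi_j,\qquad\boldsymbol\psi_k=\boldsymbol\phi_k,\qquad\mathbf v_k^c=(\mathbf h_{li}^\dagger\mathbf x_i^c)_{i\in\mathcal I_k\setminus\{l\}},$$

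and $\sigma_k=s_{jk}$ for $k\ne j$. For $k=j$, take $\kappa_{jc}=1$, $\delta_{jc}=0$, and any sufficiently large $\sigma_j$.

The SINR denominator of $l$ is $A^2$. By phase alignment, its signal amplitude is at least $\sum_c\phi_{jc}^2\sqrt{\beta_l\tau_c}\,A_c$. Hence

$$\frac{\mathsf{SINR}_l}{\beta_l}\ge(e^{-4\mu}-7E)_+^2\min_{c:\,j\in\mathcal C_c}\tau_c.\tag{12}$$

Taking $\mu=0$ gives $E=\mathcal E_j$. □

### D. Proof of Theorem 3

If $\lambda(R)\le1/14$, Theorem 2 gives $\Delta(R)\le-2\log(1-7\lambda(R))\le20\lambda(R)$. Otherwise, the upper bound follows from (4).

For the converse, fix a scheme that guarantees $\tau\ge\gamma\tau_*$ with $0<\gamma\le1$, and put $\epsilon=\gamma^{-3}-1$. We build an instance on which its output encodes a window.

*1) The instance.* Let $\mathcal F$ be a finite subset of $[0,2]^V$, and set $s_{jj}=1+I$ for this proof. All priorities equal 1. Each cell $j$ has three kinds of streams.

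- One *steering stream* has beamformer $\mathbf u_j\in\mathbb C^{B(j,2R)}$, constraint $\|\mathbf u_j\|\le1$, and SINR $|\mathbf 1^\top\mathbf u_j|^2$. We extend $\mathbf u_j$ by zeros to $\mathbb C^V$.
- For each $\mathbf f\in\mathcal F$, a scalar *relay stream* has power $q_{j\mathbf f}\le1$ and SINR $5q_{j\mathbf f}/(1+|\mathbf f^\top\mathbf u_j|^2)$.
- For each tuple $F=(\mathbf f_k)_{k\in B(j,R)}$ from $\mathcal F$, a scalar *test stream* has power $p_{jF}$ and SINR $p_{jF}/(1+\sum_{k\in B(j,R)}s_{jk}q_{k\mathbf f_k})$.

Define

$$P_{jF}^c=1+\frac15\sum_{k\in B(j,R)}s_{jk}(1+f_{kc}^2)\le2(1+I).$$

The test powers of cell $j$ are feasible if some probability vector $\mathbf a_j$ on $B(j,2R)$ satisfies

$$p_{jF}\le\sum_ca_{jc}P_{jF}^c\quad\text{for all }F.\tag{13}$$

This set is a polytope that is downward closed in the nonnegative orthant and contains a positive vector. It is therefore described by finitely many weighted-sum power constraints. The instance is admissible because only test streams receive intercell interference, each from at most one relay per cell.

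*2) The scheme gives every stream SINR at least $\gamma$.* Fix $c\in V$. Let each cell $j\in B(c,2R)$ use

$$\mathbf u_j=\mathbf e_c,\qquad q_{j\mathbf f}=(1+f_c^2)/5,\qquad p_{jF}=P_{jF}^c.$$

Let the other cells use feasible transmissions with nonzero desired signals and relay powers at most $1/5$. All streams in $B(c,2R)$ then have SINR at least 1.

Lowering the priorities outside $B(c,2R)$ thus produces an instance with optimum at least 1. On that instance, the scheme gives every stream of cell $c$ SINR at least $\gamma$. These SINRs depend only on cells in $B(c,R)$, none of which sees the change. The bound therefore holds in the original instance too.

*3) Extracting a window.* For the scheme's output, choose $\mathbf a_j$ satisfying (13) and put $\mathbf b_k=\mathrm{Re}(\mathbf u_k/\mathbf 1^\top\mathbf u_k)$. The steering SINR gives

$$\mathbf 1^\top\mathbf b_k=1,\qquad\|\mathbf b_k\|\le\gamma^{-1/2},\qquad|\mathbf f^\top\mathbf u_k|^2\ge\gamma(\mathbf f^\top\mathbf b_k)^2.$$

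The relay and test SINRs then give

$$\sum_ca_{jc}P_{jF}^c\ge\gamma^3\Big(1+\frac15\sum_{k\in B(j,R)}s_{jk}\big(1+(\mathbf f_k^\top\mathbf b_k)^2\big)\Big).$$

Consequently, for every $F$,

$$\sum_{k\in B(j,R)}s_{jk}\Big[(\mathbf f_k^\top\mathbf b_k)^2-\sum_ca_{jc}f_{kc}^2\Big]\le10(1+I)\epsilon.\tag{14}$$

For $\mathbf f_k=\mathbf 1+\mathbf g$, the bracket is at least $\sum_c[2g_c(b_{kc}-a_{jc})-a_{jc}g_c^2]$. For $a\ge0$ and real $b$,

$$\max_{|g|\le1}\,[2g(b-a)-ag^2]\ge\big(\sqrt{b_+}-\sqrt a\big)^2.\tag{15}$$

Indeed, the maximum is $(b-a)^2/a$ when $|b-a|<a$, and is at least $|b-a|$ otherwise. In each case this dominates the right side.

Put $\boldsymbol\phi_j=\sqrt{\mathbf a_j}$ and $\boldsymbol\psi_k=\sqrt{(\mathbf b_k)_+}$, componentwise. The vectors $\boldsymbol\phi_j$ form a window of width $4R$.

Given $\eta>0$, choose $\mathcal F$ at the outset so dense that maximizing the left side of (14) over $\mathcal F$, rather than $[0,2]^V$, loses at most $\eta$. This is possible because the bounds on $\mathbf a_j$ and $\mathbf b_k$ do not depend on $\mathcal F$. By (15),

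$$\sum_{k\in B(j,R)}s_{jk}\|\boldsymbol\psi_k-\boldsymbol\phi_j\|^2\le Q:=10(1+I)\epsilon+\eta.$$

The term $k=j$ gives $\|\boldsymbol\psi_j-\boldsymbol\phi_j\|^2\le Q/(1+I)$ for every $j$. By the triangle inequality, the cells within distance $R$ contribute at most $2Q+2IQ/(1+I)\le4Q$ to $\mathcal E_j$.

*4) Distant cells.* Fix $j$ and let $T=\sum_{k\notin B(j,R)}s_{jk}$. We bound $T$ using a separate pair of instances.

Give each $k\notin B(j,R)$ one stream with $\mathbf x_k\in\mathbb C^2$, constraint $\|\mathbf x_k\|\le1$, priority 1, and SINR $|x_{k1}+x_{k2}|^2$. Give cell $j$ two streams $t=1,2$, with $p_t\le1$ and SINRs $p_t/(1+\sum_{k\notin B(j,R)}s_{jk}|x_{kt}|^2)$. In instance $t$, stream $t$ has priority 1 and the other has priority $1/(1+T)$. Taking $\mathbf x_k=\mathbf e_{3-t}$ shows that the optimum is at least 1.

The distant cells act identically in both instances, and they need $\|\mathbf x_k\|^2\ge\gamma/2$. Some stream $t$ therefore receives interference at least $\gamma T/4$. Instance $t$ forces $\gamma(1+\gamma T/4)\le1$, so $T\le4\epsilon$. The distant cells thus contribute at most $2T\le8\epsilon$ to $\mathcal E_j$.

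Letting $\eta\to0$ gives $\lambda(4R)\le48(1+I)\epsilon$. Put $x=\lambda(4R)/(48(1+I))$. Since $\lambda(4R)\le2I$, we have $x\le1/24$, and so $\log(1/\gamma)\ge\frac13\log(1+x)\ge8x/25$. This is the lower bound in (6). □

### E. Proof of Corollary 1

There are $8t$ lattice vectors of maximum norm $t$. Thus $I$ is bounded independently of $N$, and (7) gives

$$\lambda(R)\le16\pi^2s\sum_{t\ge1}t^{1-\alpha}\min\{1,t^2/R^2\}.$$

Conversely, take a window of width $W=4R\le N/4$ and a lattice vector $z$ with $t=\|z\|_\infty\in[1,W]$. Put $m=\lfloor W/t\rfloor+1\le2W/t$. At least $N^2/4$ walks $j,j+z,\dots,j+mz$ lie in $V$.

The endpoints of each walk carry orthogonal unit vectors, so its squared increments sum to at least $2/m$. Each step occurs in at most $m$ walks. Summing over pairs in $V$ therefore gives

$$\frac1{N^2}\sum_j\|\boldsymbol\phi_j-\boldsymbol\phi_{j+z}\|^2\ge\frac1{2m^2}\ge\frac{t^2}{8W^2}.$$

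Multiplying by $st^{-\alpha}$ and summing over $z$ yields $\lambda(W)\ge sW^{-2}\sum_{t=1}^Wt^{3-\alpha}$. Both bounds have the stated order, and Theorem 3 applies. □

### F. Proof of Theorem 4

*Upper bound.* For $R<300$, use (4) and $\log(1+I)\le R\log(1+I/R)$. For $R\ge300$ and $I\le R$, inequality (7) gives $7\mathcal E_j\le14\pi^2I/R^2<1/2$. Theorem 2 then gives $\Delta(R)=O(I/R^2)$, as required.

For $I>R\ge300$, we use an exponential window. For $c\in\mathbb Z^2$, put

$$u=\log\frac{1008I}R,\qquad\nu=\frac{8u}R,\qquad f_{jc}=\exp\!\big(\nu\,(R/2-\|j-cR/2\|_\infty)_+\big)-1,$$

and let $\boldsymbol\phi_j=\mathbf f_j/\|\mathbf f_j\|$. Each $\mathbf f_j$ has at most four nonzero entries. Since some center $cR/2$ is within $R/4$ of $j$,

$$\|\mathbf f_j\|\ge e^{\nu R/4}-1\ge\tfrac23e^{\nu R/4}\ge2.$$

For neighbors $j,k$, we have $f_{kc}=\rho_cf_{jc}+\rho_c-1$ with $|\log\rho_c|\le\nu$, and $\rho_c\ne1$ for at most eight indices. It follows that $\|\mathbf f_k\|\le e^\nu\|\mathbf f_j\|+2(e^\nu-1)\le e^{2\nu}\|\mathbf f_j\|$, and symmetrically.

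Thus (12) applies with $\kappa_{kc}=\rho_c\|\mathbf f_j\|/\|\mathbf f_k\|$, $\delta_{kc}=(\rho_c-1)/\|\mathbf f_k\|$, and $\mu=3\nu$. Using $e^\nu-1\le\nu e^\nu$ and $126I\nu=ue^u\le e^{\nu R/4}$, we obtain

$$7E\le126I(e^\nu-1)^2e^{-\nu R/2}\le(e^\nu-1)e^{\nu-\nu R/4}\le e^{-12\nu}-e^{-13\nu}.$$

Hence $\Delta(R)\le26\nu=O(R^{-1}\log(1+s/R))$.

*Lower bound for $s<1$.* In a window of width $4R$, the ends of a straight path of $4R+1$ steps carry orthogonal vectors. Some step therefore has squared increment at least $2/(4R+1)^2$. Thus $\lambda(4R)\ge2s/(4R+1)^2$, and Theorem 3 applies with $I<8$.

*Lower bound for $s\ge1$.* Take a chain with $\mathbf x_t\in\mathbb C^2$, $\|\mathbf x_t\|\le1$, and cross channels $\sqrt s\,\mathbf e_1$. User $t+1$ has SINR denominator $y_t=1+s|x_{t1}|^2$. User $n$ has direct channel $\mathbf e_1$. All other users have direct channel $\mathbf h=(1+s,1)^\top/\sqrt{2+s}$, for which

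$$|\mathbf h^\top\mathbf x_t|^2=s|x_{t1}|^2+\|\mathbf x_t\|^2-\frac{1+s}{2+s}|x_{t1}-x_{t2}|^2\le y_t.\tag{16}$$

Let $w=\min\{1,s/(4n)\}$. For $\mathbf x_t=(\sqrt z,\sqrt{1-z})^\top$ with $|2z-1|\le w$, the subtracted term in (16) is at most $w^2$. Thus every $y_t$ within $sw/2$ of $1+s/2$ can be realized with signal power at least $y_t-w^2$. Define

$$Y_\pm=1+s/2\pm(sw/2-nw^2).$$

Set $\beta_0=Y_+$, $\beta_n=1/Y_-$, and all other priorities to 1. The choice $y_t=Y_++(t+1)w^2$ for $t<n$ satisfies users $0,\dots,n-1$. The choice $y_t=Y_--(n-t)w^2$ for $t<n$, with $\mathbf x_n=\mathbf e_1$, satisfies users $1,\dots,n$.

By (16), the product of all $n+1$ weighted SINRs is at most $Y_-/Y_+$. Also, $Y_+-Y_-\ge sw/2$. If $w=1$, then $Y_-=n+1$. Otherwise, $w=s/(4n)$ and $Y_-\le3s/2$. In both cases $Y_+/Y_-\ge1+s/(12n)$. Since $n\le4R$, Lemma 2 gives

$$\Delta(R)\ge\frac1{n+1}\log\Big(1+\frac s{12n}\Big)\ge\frac1{240R}\log\Big(1+\frac sR\Big).\qquad\square$$

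### G. Proof of Theorem 5

Implicit constants in this proof depend only on $s$.

*1) The scheme.* Take the cosine window of width $R-2$ and put $\eta=\sqrt2\pi/(R-2)$, so that $\|\boldsymbol\phi_j-\boldsymbol\phi_k\|\le\eta\,d(j,k)$. For each $c$, optimize the streams of $\mathcal C_c$ using all transmitters within distance 1 of $\mathcal C_c$. Restricting a global optimum shows that the value is at least $\tau_*$.

Call the solution $(\mathbf x_{kl}^c)$, extend it by zeros, and make its desired amplitudes nonnegative. Each such problem involves a set of diameter at most $R$, and each transmitter takes part in at most 36 of them.

Put $S=1+81s$ and $K=4S$. For $l\in\mathcal I_i$, define

$$\mathbf x_{kl}=\sum_c\omega_{ic}(\boldsymbol\delta_{ik})\,\mathbf x_{kl}^c,\qquad\omega_{ic}(\boldsymbol\delta)=\frac{\phi_{ic}^2-\delta_c^2}{1+K\|\boldsymbol\delta\|^2},$$

where $\boldsymbol\delta_{ik}=\boldsymbol\phi_i-\boldsymbol\phi_k$ if $d(i,k)>1$, and $\boldsymbol\delta_{ik}=\mathbf 0$ otherwise. Direct subtraction gives

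$$|\omega_{ic}(\boldsymbol\delta)-\omega_{ic}(\boldsymbol\delta')|\le(1+K)\|\boldsymbol\delta-\boldsymbol\delta'\|(\|\boldsymbol\delta\|+\|\boldsymbol\delta'\|).\tag{17}$$

*2) Power.* Suppose first that $\boldsymbol\delta=\boldsymbol\phi_i-\boldsymbol\phi_k$ were used for all pairs. The numerator of $\omega_{ic}$ is then $\phi_{kc}(2\phi_{ic}-\phi_{kc})$, and $\|2\boldsymbol\phi_i-\boldsymbol\phi_k\|^2=1+2\|\boldsymbol\delta\|^2$. Cauchy–Schwarz gives $\|\mathbf x_{kl}\|^2\le\sum_c\phi_{kc}^2\|\mathbf x_{kl}^c\|^2$, so all constraints would hold.

By (17), the actual weights differ from these by $O(\eta^2)$. The triangle inequality in each constraint's weighted seminorm shows that dividing all beamformers by one fixed factor $1+O(\eta^2)$ restores feasibility. The scheme does this last, at a cost of $O(\eta^2)$.

*3) Signal.* Fix $m\in\mathcal I_j$. Let $v_l^c$ be the amplitude of stream $l$ at user $m$ in solution $c$. By (8), $A_c^2:=1+\sum_{l\ne m}|v_l^c|^2\le S$. Put $\bar A=\sum_c\phi_{jc}^2A_c\ge1$. Every transmitter heard by $m$ uses the weights $\phi_{jc}^2$ for stream $m$. Its signal amplitude is therefore at least $\sqrt{\beta_m\tau_*}\,\bar A$.

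*4) Interference.* Let $\bar v_l$ and $\sigma_l^2$ be the mean and variance of $v_l^c$ under the weights $\phi_{jc}^2$. Averaging (9) over independent pairs of clusters gives

$$\bar A^2\ge1+\sum_{l\ne m}r_l^2,\qquad r_l^2:=|\bar v_l|^2+\sigma_l^2/S.\tag{18}$$

For $l\in\mathcal I_i$, put $\boldsymbol\delta=\boldsymbol\phi_i-\boldsymbol\phi_j$ and $u_l=\sum_c\omega_{ic}(\boldsymbol\delta)v_l^c$. Since $2\langle\boldsymbol\phi_j,\boldsymbol\delta\rangle=-\|\boldsymbol\delta\|^2$,

$$(1+K\|\boldsymbol\delta\|^2)u_l=(1-\|\boldsymbol\delta\|^2)\bar v_l+2\sum_c\phi_{jc}\delta_c(v_l^c-\bar v_l).$$

As $\|\boldsymbol\delta\|^2\le2$, the right side has modulus at most $|\bar v_l|+2\|\boldsymbol\delta\|\sigma_l$. Cauchy–Schwarz and $K=4S$ then give $(1+K\|\boldsymbol\delta\|^2)|u_l|^2\le r_l^2$.

Every transmitter $k$ heard by $m$ satisfies $\|\boldsymbol\delta_{ik}-\boldsymbol\delta\|\le2\eta$. Let $b_l=\sum_{k,c}|\mathbf h_{mk}^\dagger\mathbf x_{kl}^c|$. At most $9\cdot36$ pairs $(k,c)$ occur, so $\sum_lb_l^2=O(1)$ by (8). By (17) and Cauchy–Schwarz, the actual amplitude $v_l$ satisfies

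$$|v_l|\le|u_l|+O(\eta\|\boldsymbol\delta\|+\eta^2)\,b_l\le\big(r_l^2+O(\eta^2)b_l^2\big)^{1/2}+O(\eta^2)b_l.$$

With (18), this yields $(1+\sum_{l\ne m}|v_l|^2)^{1/2}\le(1+O(\eta^2))\bar A$. Hence $\Delta_{\mathsf{JP}}(R)=O(R^{-2})$.

*5) Lower bound.* In a chain, give each cell $t<n$ two antennas and total power 2. The first antenna reaches only user $t$ and the second only user $t+1$, each with power gain $s/2$. Cell $n$ reaches no user.

Let $a_t^2$ and $b_t^2$ be the total powers on the two antennas, and put $a_n=b_{-1}=0$. Then $\mathsf{SINR}_t\le\frac s2(a_t+b_{t-1})^2$. Equality holds when each antenna carries only its user's stream, in phase.

Put $w=1/(4n)$. Choose priorities so that weighted SINR 1 corresponds to $a_t+b_{t-1}=2$ for interior users and to $1+w/4$ for the two end users. The feasible choice

$$a_t=1-w^2+y_t,\qquad b_t=1-w^2-y_t,\qquad y_t=w/2+2tw^2\le w\qquad(t<n)$$

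satisfies users $0,\dots,n-1$. Its mirror image satisfies users $1,\dots,n$.

Since $a_t+b_t\le2$ always, summing over all users gives $\sqrt{\tau_*}\,(2n+w/2)\le2n$. Lemma 2 now gives $\Delta_{\mathsf{JP}}(R)\ge2\log(1+1/(16n^2))$. □

### H. Proof of Theorem 6

The argument for (4) gives the upper bound. For the lower bound, take a chain with $\|\mathbf x_t\|\le1$ and cross channels $\sqrt s\,\mathbf e_2\mathbf e_1^\top$. The direct channel is $\mathbf e_1\mathbf e_1^\top$ at cell 0, $\mathbf e_2\mathbf e_2^\top$ at cell $n$, and the identity elsewhere.

With $z_t=|x_{t1}|^2$, the best receiver attains

$$\mathsf{SINR}_t=z_t+\frac{|x_{t2}|^2}{1+sz_{t-1}},$$

where user 0 has only the first term and user $n$ only the second. All priorities equal 1. Using $\mathbf e_1$ everywhere satisfies users $0,\dots,n-1$, and using $\mathbf e_2$ everywhere satisfies users $1,\dots,n$.

Let $\zeta=1/(1+\sqrt{1+s})$, so that $1+s\zeta=\sqrt{1+s}$. If $z_0\le\zeta$, then $\mathsf{SINR}_0\le\zeta$. If $z_{n-1}>\zeta$, then $\mathsf{SINR}_n\le1/\sqrt{1+s}\le2\zeta$. Otherwise, some interior $t$ has $z_{t-1}>\zeta\ge z_t$, and

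$$\mathsf{SINR}_t\le\zeta+\frac{1-\zeta}{\sqrt{1+s}}=2\zeta.$$

Thus $\tau_*\le2\zeta\le(1+s)^{-1/4}$, and Lemma 2 completes the proof. □
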